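# Ranked Branches and the Mathai-type Multivariate Nakagami-$m$ Distribution: Characterization, Distance, and Detectability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mathai-type multivariate Nakagami-$m$ distribution is supported on increasing vectors of envelopes. We ask when it is the law of the ranked envelopes of $k$ branches that are independent and identically distributed given a latent environment. This holds exactly when the fading parameters form an arithmetic progression with step $b\le\min(1,m_1)$. The total variation distance to such models has an essential singularity at the boundary $m_1=b<1$. For $m_1=b-\varepsilon$ it equals $\exp\{-\Theta(\varepsilon^{-1/(1+\lfloor k/2\rfloor)})\}$, and for two branches the constant in the exponent is $2\pi b\sqrt{2\{\psi(1)-\psi(b)\}}$. For $k\ge6$, unequal steps produce a polynomially large distance instead. Consequently, a violation that is detected from $O(\varepsilon^{-2})$ observations within the parametric family requires superpolynomially many observations without it.

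*Keywords:* Multivariate Nakagami-$m$ distribution, Order statistics, Infinite extendibility, Complete positivity, $k$-wise independence

## 1 Introduction

Diversity receivers process several fading envelopes, each commonly modeled by the Nakagami-$m$ distribution (Nakagami, 1960). Kim and Kim (2026) introduced a multivariate version (MNK) by taking square roots of the gamma partial sums of Mathai and Moschopoulos (1992). They interpreted its coordinates as successive outputs of a maximal-ratio combiner. Explicit estimators are available for the MNK model and for the underlying gamma family (Oikonomidis and Trevezas, 2023).

The support $0<y_1<\cdots<y_k$ suggests a second interpretation. Selection combining ranks the branches, so a tractable law for ranked envelopes with Nakagami marginals would be useful. Interchangeable antennas in a shared environment are naturally modeled as conditionally independent and identically distributed (i.i.d.). We therefore ask which MNK laws arise by ranking such branches, and how far the others are from doing so.

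This is an infinite extendibility problem. Mai (2020) surveys the families for which that problem has been solved. They include densities depending only on the largest coordinate, which covers the MNK case $m_j=j$. Necessary conditions based on positive semidefiniteness appear in Shaked (1977) and Leonetti (2018), and an abstract criterion in Konstantopoulos and Yuan (2019).

The closest earlier work concerns renewal processes. Kingman (1964) characterized those that are Cox processes. Yannaros (1988) showed that an ordinary gamma renewal process is Cox exactly when its shape is at most one, and also treated delayed processes. The first $k$ points of a simple Cox process form a ranked conditionally i.i.d. sample, so we regard the sufficiency half of our characterization as essentially known. These results assume a common shape for all later spacings and concern the entire process. They do not give necessity for a fixed $k$, or any distance estimates.

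Our first contribution is a characterization for every fixed $k\ge2$ and arbitrary shapes. In particular, equality of the later shape increments is a consequence of the representation.

Our second and main contribution is the order of the logarithm of the distance from ranked models, with the exact constant for $k=2$. The general upper bound combines random cutouts (Kendall, 1968; Mandelbrot, 1972) with a theorem of Peled et al. (2011) on $k$-wise independent bits. The exact constant comes from a positive jump process governed by a Riccati equation. We know of no earlier distance estimates of this kind for gamma spacings.

Section 2 formulates the problem and states the characterization. Section 3 gives the distance estimates, Section 4 applies them to finite arrays and testing, and Section 5 concludes. The appendices contain the auxiliary lemmas and the proofs of the theorems.

## 2 Model formulation and characterization

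### 2.1 Ranked branch models

Let $k\ge2$, and let $V_j\sim\mathrm{Gamma}(\alpha_j,\beta)$ be independent. Put
$$Z_j=V_1+\cdots+V_j,\qquad Y_j=\sqrt{Z_j},\qquad m_j=\alpha_1+\cdots+\alpha_j .$$
Then $\boldsymbol Y\sim\mathrm{MNK}(\boldsymbol m;\Omega_k)$ with $\Omega_k=m_k\beta$. We allow all positive shapes, since the convention $m_1\ge1/2$ plays no role below.

Independent branches never have this ranked law. To see this, let $s$ be the sum of the probabilities that the individual branch powers exceed $x$. Independence would give $P(Z_k>x)\ge1-e^{-s}$ and $P(Z_{k-1}>x)\le s^2$. This is impossible, because both tails equal $e^{-x/\beta+o(x)}$.

A *ranked branch model* is the law of the order statistics of $k$ positive, conditionally i.i.d. random variables. Let $D(\boldsymbol\alpha)$ be the infimum of the total variation distances $\sup_A|P(A)-Q(A)|$ between the MNK law $P$ and ranked branch models $Q$.

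The class of ranked branch models is preserved by the map $y\mapsto y^2/\beta$, so we work with powers and take $\beta=1$. A uniformly random permutation of $\boldsymbol Z$ has density
$$
f(\boldsymbol x)=\frac{e^{-x_{(k)}}}{k!}\prod_{j=1}^k\frac{(x_{(j)}-x_{(j-1)})^{\alpha_j-1}}{\Gamma(\alpha_j)},\qquad x_{(0)}:=0. \tag{1}
$$
Ranking preserves the distance between exchangeable laws. Hence $D(\boldsymbol\alpha)$ is the distance from $f$ to the set $\mathcal M$ of mixtures $\int\nu^{\otimes k}\,\pi(d\nu)$ of i.i.d. laws.

The set $\mathcal M$ is closed. Along a convergent sequence the first marginals are tight, so the mixing laws are tight, and $\nu\mapsto\nu^{\otimes k}$ is weakly continuous. Thus $D(\boldsymbol\alpha)=0$ exactly when the MNK law is a ranked branch model.

### 2.2 Two criteria

Let $g$ and $\phi\ge0$ be bounded, and set
$$h(\boldsymbol x)=g(x_1,\dots,x_r)\,g(x_{r+1},\dots,x_{2r})\,\phi(x_{2r+1},\dots,x_k).$$
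This function has nonnegative mean under every i.i.d. law. Therefore
$$
D(\boldsymbol\alpha)\ge-\frac{1}{2\|h\|_\infty}\int hf. \tag{2}
$$

For upper bounds, let $I$ be an interval. Call a function on $I^k$ *completely positive* (CP) if, at points with distinct coordinates, it is an increasing limit of functions
$$\int\prod_{i=1}^kW_\omega(x_i)\,\mu(d\omega),$$
where $W\ge0$ is jointly measurable and $\mu$ is $\sigma$-finite. Finite products and countable sums of CP functions are CP, and so is $\prod_iw(x_i)$ for measurable $w\ge0$. A continuous, nonnegative, nondecreasing function of $x_{(1)}$ is CP, being a constant plus a mixture of the functions $\prod_i\mathbb I\{x_i>s\}$. The same holds for a nonincreasing function of $x_{(k)}$.

A CP function $F$ with finite positive integral becomes a member of $\mathcal M$ after normalization. Indeed, one normalizes each $W_\omega$, weights $\mu$ by $(\int W_\omega)^k$, and passes to the limit. Since $|\int F-1|\le\|f-F\|_1$, it follows that
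$$
D(\boldsymbol\alpha)\le\|f-F\|_1\qquad\text{for every CP function }F. \tag{3}
$$
Both criteria apply equally in the coordinates $u_i=\log x_i$.

### 2.3 The representable parameters

The following theorem is proved in Appendix B.

**Theorem 2.1.** *The law $\mathrm{MNK}(\boldsymbol m;\Omega_k)$ is a ranked branch model if and only if*
$$m_j=m_1+(j-1)b\quad(j=1,\dots,k)\qquad\text{for some }0<b\le\min(1,m_1).$$

Among the three simulation settings of Kim and Kim (2026), $\boldsymbol m=(0.51,1)$ satisfies this condition, whereas $(1.5,3)$ and $(3,6,9)$ do not.

## 3 Distance from ranked branch models

Throughout this section, $b\in(0,1)$ is fixed and $q=\lfloor k/2\rfloor$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $b$ and $k$.

### 3.1 Perturbation of the first shape

For $\boldsymbol\alpha=(b-\varepsilon,b,\dots,b)$, write $D_\varepsilon=D(\boldsymbol\alpha)$. In logarithmic coordinates, (1) becomes
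$$
p(\boldsymbol u)=\frac{\exp(-e^{u_{(k)}})\,e^{b\sum_i u_i}}{k!\,\Gamma(b-\varepsilon)\Gamma(b)^{k-1}}\;e^{-\varepsilon u_{(1)}}\,\Pi_k(\boldsymbol u), \tag{4}
$$
where
$$\Pi_r(\boldsymbol u)=\prod_{j=2}^rK(u_{(j)}-u_{(j-1)}),\qquad K(d)=(1-e^{-d})^{b-1},\qquad \Pi_0=\Pi_1=1.$$

Every factor of (4) is CP except $e^{-\varepsilon u_{(1)}}$. The positive dependence in $\Pi_k$ compensates for that factor on intervals of length up to order $\varepsilon^{-1/(q+1)}$. The obstruction therefore involves extremely deep fades. The next two theorems, proved in Appendix C, make this precise.

**Theorem 3.1.** *For every $k\ge2$ and all sufficiently small $\varepsilon>0$,*
$$\exp\{-C\varepsilon^{-1/(q+1)}\}\le D_\varepsilon\le\exp\{-c\,\varepsilon^{-1/(q+1)}\}.$$

**Theorem 3.2.** *For $k=2$, with $\psi$ the digamma function,*
$$\lim_{\varepsilon\downarrow0}\sqrt\varepsilon\,\log\frac1{D_\varepsilon}=2\pi b\sqrt{2\{\psi(1)-\psi(b)\}}.$$

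### 3.2 Perturbation of all shapes

With at least six branches, only the first shape has this behavior. The proof is given in Appendix C.3.

**Theorem 3.3.** *Let $k\ge6$ and $\alpha_2=b$. Put $\varepsilon=(b-\alpha_1)_+$ and $\delta=\max_{j\ge3}|\alpha_j-b|$. As $\boldsymbol\alpha\to(b,\dots,b)$ with $(\varepsilon,\delta)\ne(0,0)$,*
$$\log\frac1{D(\boldsymbol\alpha)}\asymp\min\Big\{\varepsilon^{-1/(q+1)},\ \log\frac1\delta\Big\},$$
*where a term with $\varepsilon=0$ or $\delta=0$ is read as $+\infty$.*

## 4 Consequences for array measurements

### 4.1 Finite arrays

Suppose that $N$ positive envelopes have an arbitrary joint law, and that $k$ of them are drawn at random and ranked. Drawing with replacement gives a ranked branch model. It can be coupled with drawing without replacement outside an event of probability at most $\binom k2/N$, as in Diaconis and Freedman (1980). An exact MNK law therefore requires
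$$N\,D(\boldsymbol\alpha)\le\binom k2 .$$
Hence the parameters in Theorem 2.1 are exactly those that can occur for arbitrarily large arrays, whatever the dependence among the antennas.

### 4.2 Sample size for detection

Consider the null hypothesis that i.i.d. observed vectors follow some ranked branch model. Let $n_\varepsilon$ be the smallest sample size at which a test of level $0.05$ can have power $0.95$ against the MNK law of Section 3.1.

**Corollary 4.1.** *As $\varepsilon\downarrow0$, $\ \log n_\varepsilon\asymp\varepsilon^{-1/(q+1)}$.*

*Proof.* With $n$ observations, power exceeds level by at most $nD_\varepsilon$. Theorem 3.1 then gives the lower bound.

For the upper bound, symmetrize the function $h/\|h\|_\infty$ of Appendix C.1. The result is a function of the ranked vector, bounded by one, with nonnegative mean under the null. Under the alternative its mean is at most $-\exp\{-C\varepsilon^{-1/(q+1)}\}$. Apply Hoeffding's inequality to its sample mean. ∎

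If the null hypothesis is restricted to the MNK family, $O(\varepsilon^{-2})$ observations suffice. The probability $P(V_2>V_1)$ equals $1/2$ when $\alpha_1=\alpha_2$, and its derivative in $\alpha_1$ is $\operatorname{Cov}(\mathbb I\{V_2>V_1\},\log V_1)<0$. It is thus at most $1/2$ under the restricted null and at least $1/2+c\varepsilon$ under the alternative, so a sign test applies.

## 5 Conclusion

An MNK law describes ranked, conditionally i.i.d. branches exactly when its fading parameters form an arithmetic progression with step at most $\min(1,m_1)$. When $m_1$ falls below a step $b<1$, the distance from such models is positive but vanishes to infinite order at the boundary. Its exponent depends on $\lfloor k/2\rfloor$.

We have not determined the exact constant for $k\ge3$, the analogue of Theorem 3.3 for $k=3,4,5$, or the rate at the other boundary $b=1$.

## Appendix A Auxiliary lemmas

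The first lemma is the classical cutout construction (Kendall, 1968; Mandelbrot, 1972).

**Lemma A.1 (Random cutouts).** *Let $\varphi\in C^2(0,\infty)$ be convex with $\varphi(\infty)=0$. For each $\tau>0$ there is a bounded random function $W_\tau\ge0$ on $\mathbb R$ such that*
$$\mathbb E\prod_{i=1}^rW_\tau(u_i)=\prod_{j=2}^re^{\varphi(u_j-u_{j-1}+\tau)}\qquad(r\ge1,\ u_1<\dots<u_r).$$
*In particular, $\mathbb EW_\tau(u)=1$, and $\prod_{j=2}^k e^{\varphi(u_{(j)}-u_{(j-1)})}$ is CP.*

*Proof.* We have $\varphi(d+\tau)=\int_0^\infty(\ell-d)_+\varphi''(\ell+\tau)\,d\ell$. Remove from $\mathbb R$ the intervals $(s,s+\ell)$, where the points $(s,\ell)$ form a Poisson process of intensity $\varphi''(\ell+\tau)\,ds\,d\ell$.

Put $d_j=u_j-u_{j-1}$. For fixed $\ell$, the set of $s$ for which some $u_i$ is removed has length $r\ell-\sum_j(\ell-d_j)_+$. All the $u_i$ therefore survive with probability $\exp\{-r\varphi(\tau)+\sum_j\varphi(d_j+\tau)\}$. Take $W_\tau$ to be $e^{\varphi(\tau)}$ times the indicator of survival. Since $\varphi$ is nonincreasing, the moments increase as $\tau\downarrow0$. ∎

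For $b\le1$ the lemma applies to $\varphi=\log K$, because
$$(\log K)''(d)=(1-b)e^{-d}(1-e^{-d})^{-2}. \tag{5}$$
In the remaining lemmas, $b\in(0,1)$ and $q=\lfloor k/2\rfloor$.

**Lemma A.2 (Moment bound).** *If $L\ge1$, $|g|\le1$ and $\int_0^Lg=0$, then*
$$\int_{[0,L]^{2q}}\Pi_{2q}(\boldsymbol u)\prod_{i=1}^{2q}g(u_i)\,d\boldsymbol u\le CL^q .$$

*Proof.* Define the cumulant densities
$$\chi_r(\boldsymbol u)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\Pi_{|B|}(\boldsymbol u_B),$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$. Each product is at most $\Pi_r(\boldsymbol u)$. This is because $K\ge1$ is decreasing, and the successor of a point within its block is no closer than its successor in the whole set.

Let $r\ge2$, and let $d^*$ be the largest gap between consecutive points. We claim that
$$|\chi_r|\le Ce^{-d^*}\Pi_r.$$
For $d^*\le1$ this follows from the preceding bound. For $d^*>1$, each block has at most one factor $K$ spanning that gap, and such a factor is $1+O(e^{-d^*})$. Replacing these factors by $1$ makes every block moment factorize across the gap. The resulting cumulant is zero, by the identity that makes mixed cumulants of independent families vanish. This proves the claim.

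Now $d^*$ is at least the average gap, and $\int_0^\infty K(t)e^{-t/(r-1)}dt<\infty$. Hence $\int_{[0,L]^r}|\chi_r|\le CL$.

Finally, expand $\Pi_{2q}=\sum_{\mathcal P}\prod_{B\in\mathcal P}\chi_{|B|}$. Partitions with a singleton contribute zero, since $\chi_1=1$ and $\int g=0$. Every other partition has at most $q$ blocks. ∎

**Lemma A.3 (Absorbing a decreasing weight).** *There is $c>0$ such that $e^{-\varepsilon u_{(1)}}\Pi_k(\boldsymbol u)$ is CP on $[0,L]^k$ whenever $L$ is sufficiently large and $\varepsilon L^{q+1}\le c$.*

*Proof.* Put $\theta=1/(2-b)\in(1/2,1)$ and $n=\lceil2L\rceil$. We use the following result of Peled et al. (2011, Corollary 1.3 and equation (1.1)), applied to complemented bits. For fixed $k$ and $\theta$ and all large $n$, there are $n$ Bernoulli($\theta$) variables, any $k$ of them independent, that are all zero with probability $\eta\ge c'n^{-q}$. Necessarily $\eta\le1-\theta<1/2$.

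Let $\mu_j$ be the law of the first $j$ of these bits. Then
$$\mu=\frac1n\sum_{j=1}^n(\mu_j-\eta\,\delta_{\boldsymbol 0})\otimes\mathrm{Bernoulli}(\theta)^{\otimes\{j+1,j+2,\dots\}}$$
is a positive measure on binary sequences $(B_i)_{i\ge1}$. For an index set $S$ with $1\le|S|\le k$, the subtracted term contributes to $\int\prod_{i\in S}B_i\,d\mu$ only when $j<\min S$. Thus
$$\int\prod_{i\in S}B_i\,d\mu=\theta^{|S|}\Big\{1-\frac\eta n\min(\min S-1,\,n)\Big\}.$$

Let $(N_u)$ be an independent Poisson process of rate one, and put $W(u)=B_{1+N_u}/\theta$. For $u_1<\dots<u_k$ take $S=\{1+N_{u_i}:i\le k\}$. Then $k-|S|$ counts the indices $j\ge2$ with $N_{u_j}=N_{u_{j-1}}$. Independence of the increments gives
$$
\mathbb E\int\prod_{i=1}^kW(u_i)\,d\mu=w(u_1)\prod_{j=2}^kK_1(u_j-u_{j-1}), \tag{6}
$$
where
$$K_1(d)=1+(1-b)e^{-d},\qquad w(u)=1-\frac\eta n\,\mathbb E\min(N_u,n)\in[1/2,1].$$

For $u\le L$, Markov's inequality gives $-w'(u)=(\eta/n)P(N_u<n)\ge\eta/(2n)$. This is at least $\varepsilon$ if $c$ is small. Hence $e^{-\varepsilon u}/w(u)$ is nondecreasing on $[0,L]$, and $e^{-\varepsilon u_{(1)}}/w(u_{(1)})$ is CP.

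By (5), $(\log K_1)''\le(1-b)e^{-d}\le(\log K)''$. Lemma A.1 therefore shows that $\prod_j(K/K_1)(u_{(j)}-u_{(j-1)})$ is CP. Multiplying these two CP functions by (6) completes the proof. ∎

**Lemma A.4 (A positive process with two exponential modes).** *Fix $j,\rho>0$ and $0<A<\pi\sqrt{2\rho/j}$. For small $\varepsilon>0$ put $\kappa=\varepsilon/2$ and $L=A/\sqrt\varepsilon$. There is a process $W\ge0$ on $[0,\infty)$ such that*
$$\mathbb EW_sW_t=e^{\kappa|t-s|}+\rho\,e^{-(j-\kappa)|t-s|}\qquad\text{whenever }\min(s,t)\le L,$$
*and $\mathbb EW_t^2\le Ce^{2\kappa t}$ for all $t$, with $C$ independent of $\varepsilon$.*

*Proof.* Put $\lambda=j-\kappa$ and $\sigma=\sqrt{2\lambda\rho-\varepsilon}$. Consider the Riccati equation
$$
R'=\varepsilon R+\zeta^2,\qquad \zeta=\frac{j(1-R)-\varepsilon}{\sigma},\qquad R(L/2)=1. \tag{7}
$$
The substitution $R(t)=1+\sqrt\varepsilon\,y(\sqrt\varepsilon\,t)$ gives
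$$y'=1+\sqrt\varepsilon\,y+(jy+\sqrt\varepsilon)^2/\sigma^2,\qquad y(A/2)=0.$$
At $\varepsilon=0$ the solution is $y(x)=\sqrt{2\rho/j}\,\tan\{\sqrt{j/(2\rho)}\,(x-A/2)\}$, which is finite on $[0,A]$. By continuous dependence, (7) has a solution on $[0,L]$ for small $\varepsilon$. It satisfies $R=1+O(\sqrt\varepsilon)$ and $\zeta=O(\sqrt\varepsilon)$ uniformly.

Put $h=2\sigma/j$. Let $N$ be a Poisson process of rate $h^{-2}$, and let $M_t=hN_t-t/h$. This martingale has predictable quadratic variation $t$.

Take $S_0=R(0)^{1/2}$. Independently of $N$, take a bounded $W_0\ge0$ with mean $R(0)^{-1/2}$ and second moment $1+\rho$. This is possible because $1+\rho>1/R(0)$. On $[0,L]$ solve
$$
dS=\kappa S\,dt+\zeta R^{-1/2}S_-\,dM,\qquad
dW=(jS-\lambda W)\,dt+\sigma R^{-1/2}S_-\,dM .
$$
After time $L$, omit the $dM$ terms.

At a jump, $S$ is multiplied by $1+h\zeta R^{-1/2}>0$, so $S$ stays positive and $W$ jumps upward. Between jumps, $W'\ge-\lambda W$, because $j-\sigma R^{-1/2}/h\ge0$ when $R\ge1/4$. The same inequality holds after time $L$. Thus $W\ge0$. Both processes have finite moments, since on $[0,L]$ they are bounded by an exponential function of $N_L$.

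On $[0,L]$, the moments $U=\mathbb ES^2$, $V=\mathbb ESW$ and $T=\mathbb EW^2$ solve the linear system
$$
\begin{aligned}
U'&=\varepsilon U+\zeta^2U/R,\\
V'&=(\varepsilon-j)V+jU+\sigma\zeta U/R,\\
T'&=2jV-2\lambda T+\sigma^2U/R.
\end{aligned}
$$
By (7) and the initial conditions, its solution is $(U,V,T)=(R,1,1+\rho)$.

The drifts of $S$ and $W-S$ are $\kappa S$ and $-\lambda(W-S)$. Hence, for all $s\le t$,
$$\mathbb E(W_t\mid\mathcal F_s)=S_se^{\kappa(t-s)}+(W_s-S_s)e^{-\lambda(t-s)}.$$
For $s\le L$, multiplying by $W_s$ and taking expectations gives the stated identity. For $t\ge L$ the evolution is deterministic given $\mathcal F_L$, and $W_t\le(S_L+W_L)e^{\kappa t}$. This gives the second moment bound. ∎

**Lemma A.5 (Unequal increments).** *Let $r\in\{2,3\}$, $i\ge2$ and $i+2r-2\le k$. For $\boldsymbol\alpha$ in a neighborhood of $(b,\dots,b)$,*
$$D(\boldsymbol\alpha)\ge c\,|\alpha_i-\alpha_{i+r}|^{C}.$$

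*Proof.* Assume that all $\alpha_j$ lie in $[b/2,1]$ and that $\eta=|\alpha_i-\alpha_{i+r}|>0$. In (2), let $\phi$ be the indicator that its first $i-2$ arguments lie in $(0,1)$ and the others lie in $(7,8)$. The remaining $2r$ points will lie in $[2,6]$.

After integration against $\phi$, the density of these $2r$ points is $G(\min)H(\max)$ times the product of their consecutive gaps raised to the powers $\alpha_i-1,\dots,\alpha_{i+2r-2}-1$. The functions $G$ and $H$ are bounded above and away from zero, and are Lipschitz on $[2,6]$, uniformly in $\boldsymbol\alpha$.

On $Q=[1,2]^{r-1}$ define
$$w_0(\boldsymbol s)=\prod_{l=1}^{r-1}s_l^{\alpha_{i+l-1}-1},\qquad w_1(\boldsymbol s)=\prod_{l=1}^{r-1}s_l^{\alpha_{i+r+l-1}-1}.$$
With $v=w_1/w_0$, their Gram determinant in $L^2(Q)$ is
$$\frac12\iint w_0(\boldsymbol s)^2w_0(\boldsymbol s')^2\{v(\boldsymbol s)-v(\boldsymbol s')\}^2\,d\boldsymbol s\,d\boldsymbol s'\ge c\operatorname{Var}(\log v)\ge c'\eta^2,$$
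where the variance refers to the uniform law on $Q$. There are consequently functions $\rho_0,\rho_1$ supported on $Q$ and bounded by $C\eta^{-2}$, with $\int\rho_aw_{a'}=\mathbb I\{a=a'\}$.

For $0<\ell\le1/64$, put $s_l=(x_{l+1}-x_l)/\ell$ and
$$g(x_1,\dots,x_r)=\mathbb I_{[2,3]}(x_1)\rho_0(\boldsymbol s)-\mathbb I_{[4,5]}(x_1)\rho_1(\boldsymbol s).$$
Let $\gamma=\alpha_{i+r-1}$ and $\Sigma=\alpha_i+\dots+\alpha_{i+2r-2}-\gamma$. We split $\int g(\boldsymbol x)g(\boldsymbol x')\phi f$ into two regions.

If $|x_1'-x_1|\le\sqrt\ell$, the middle gap of the $2r$ points is at most $\sqrt\ell$, and every other gap is at most $2\ell$. This holds whether or not the two clusters overlap. The region contributes $O(\eta^{-4}\ell^{\Sigma+\gamma/2})$.

If $x_1'-x_1>\sqrt\ell$, the density in the variables $(x_1,\boldsymbol s,x_1',\boldsymbol s')$ is
$$\ell^\Sigma G(x_1)H(x_1')(x_1'-x_1)^{\gamma-1}w_0(\boldsymbol s)w_1(\boldsymbol s')\{1+O(\sqrt\ell)\}.$$
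We have $\int gw_0\,d\boldsymbol s=\mathbb I_{[2,3]}(x_1)$ and $\int gw_1\,d\boldsymbol s'=-\mathbb I_{[4,5]}(x_1')$. The leading term is therefore at most $-c\ell^\Sigma$, and the error is $O(\eta^{-4}\ell^{\Sigma+1/2})$. The case $x_1-x_1'>\sqrt\ell$ is symmetric.

The whole integral is thus at most $\ell^\Sigma(-c+C\eta^{-4}\ell^{b/4})$. Take $\ell$ to be a small constant times $\eta^{16/b}$, and apply (2) with $\|h\|_\infty\le C\eta^{-4}$. ∎

## Appendix B Proof of Theorem 2.1

### B.1 Sufficiency

Formula (4) holds with $0<b\le1$ and $\varepsilon=b-m_1\le0$. The factor $\Pi_k$ is CP by Lemma A.1, and the other factors are CP by Section 2.2. Hence $D(\boldsymbol\alpha)=0$ by (3).

### B.2 Necessity

Call a kernel $H$ positive semidefinite if $\iint g(s)g(t)H(s,t)\,ds\,dt\ge0$ for all bounded $g$ with compact support in its domain. We first show that, on $(0,\infty)$ and for any $a,b>0$,
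$$
\min(s,t)^{a-1}|s-t|^{b-1}\ \text{is positive semidefinite}\quad\Longrightarrow\quad b\le\min(1,a). \tag{8}
$$
Pass to logarithmic coordinates and absorb the factor $(st)^{(a+b)/2}$ into the test functions. The kernel becomes $\Phi(u-v)$, where
$$\Phi(d)=e^{(b-a)|d|/2}(1-e^{-|d|})^{b-1}.$$
Testing with $\mathbb I_{[0,\ell]}-\mathbb I_{[T,T+\ell]}$ gives
$$\iint_{[0,\ell]^2}\Phi(u-v)\,du\,dv\ge\iint_{[0,\ell]^2}\Phi(T+u-v)\,du\,dv.$$
If $b>a$, the right side diverges as $T\to\infty$. If $b>1$, dividing by $\ell^2$ and letting $\ell\downarrow0$ gives $0\ge\Phi(T)>0$. This proves (8).

Now suppose that $f\in\mathcal M$, and fix $0=z_0<z_1<\dots<z_{k-2}$. In (2), take $r=1$ and let $\phi$ concentrate at $(z_1,\dots,z_{k-2})$. By continuity, the kernel $f(x,y,z_1,\dots,z_{k-2})$ is positive semidefinite on each component of $(0,\infty)\setminus\{z_1,\dots,z_{k-2}\}$.

For $1\le j\le k-1$, substitute $x=z_{j-1}+\ell s$ and $y=z_{j-1}+\ell t$. For small $\ell$, these points have ranks $j$ and $j+1$. Up to a power of $\ell$, the kernel is
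$$\min(s,t)^{\alpha_j-1}|s-t|^{\alpha_{j+1}-1}$$
times a factor that converges to a positive constant, uniformly on compact sets, as $\ell\downarrow0$. By (8), $\alpha_{j+1}\le\min(1,\alpha_j)$.

For $2\le j\le k-1$, substitute instead $x=z_{j-1}-\ell s$ and $y=z_{j-1}-\ell t$. These points have ranks $j-1$ and $j$, and $z_{j-1}$ has rank $j+1$. The limiting kernel is now
$$\min(s,t)^{\alpha_{j+1}-1}|s-t|^{\alpha_j-1},$$
so (8) gives $\alpha_j\le\alpha_{j+1}$.

Together these inequalities give $\alpha_2=\dots=\alpha_k\le\min(1,\alpha_1)$. ∎

## Appendix C Proofs of Theorems 3.1–3.3

### C.1 Proof of Theorem 3.1

*Upper bound.* Take $L=(c/\varepsilon)^{1/(q+1)}$, with $c$ as in Lemma A.3. Translating all coordinates multiplies $e^{-\varepsilon u_{(1)}}\Pi_k$ by a constant. The restriction of (4) to $[-L/2,L/2]^k$ is therefore CP. By (3),
$$D_\varepsilon\le P(V_1<e^{-L/2})+P(Z_k>e^{L/2})\le Ce^{-(b-\varepsilon)L/2}.$$

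*Lower bound.* Take $L=A\varepsilon^{-1/(q+1)}$, with $A$ to be chosen, and note that $\varepsilon L\to0$. Put $g(u)=\cos(\pi u/L)\,\mathbb I_{[0,L]}(u)$ and
$$J(s)=\int_{[s,L]^{2q}}\Pi_{2q}(\boldsymbol u)\prod_{i=1}^{2q}g(u_i)\,d\boldsymbol u .$$
Lemma A.1 with $\varphi=\log K$, dominated convergence and Jensen's inequality give
$$J(s)=\lim_{\tau\downarrow0}\mathbb E\Big(\int_s^LgW_\tau\Big)^{2q}\ge\Big(\int_s^Lg\Big)^{2q}=\Big(\frac L\pi\sin\frac{\pi s}L\Big)^{2q}.$$
On $[0,L]^{2q}$ we have $e^{-\varepsilon u_{(1)}}=1-\int_0^L\varepsilon e^{-\varepsilon s}\,\mathbb I\{u_{(1)}>s\}\,ds$. Hence
$$
I:=\int e^{-\varepsilon u_{(1)}}\Pi_{2q}(\boldsymbol u)\prod_{i=1}^{2q}g(u_i)\,d\boldsymbol u
\le J(0)-\varepsilon e^{-\varepsilon L}\int_0^L\Big(\frac L\pi\sin\frac{\pi s}L\Big)^{2q}ds. \tag{9}
$$
By Lemma A.2, $I\le(C-cA^{q+1})L^q$. Choose $A$ so that $I\le-L^q$.

Now apply (2) in logarithmic coordinates with
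$$h(\boldsymbol u)=\prod_{i=1}^{2q}e^{-bu_i}g(u_i+L+\sqrt L),$$
multiplied by $\mathbb I\{u_k>0\}$ if $k$ is odd. Then $\|h\|_\infty\le e^{2qb(L+\sqrt L)}$. On the support of $h$, the maximum $u^*$ of the first $2q$ coordinates is at most $-\sqrt L$.

If $k$ is even, the factor $\exp(-e^{u^*})$ in (4) is $1+O(e^{-\sqrt L})$. If $k$ is odd, integrating out $u_k$ produces the factor
$$\int_0^\infty\exp(-e^v)\,e^{bv}K(v-u^*)\,dv,$$
which is a positive constant times $1+O(e^{-\sqrt L})$. Since $\int_{[0,L]^{2q}}\Pi_{2q}=O(L^{2q})$, in both cases
$$\int hp=c_\varepsilon\{I+O(L^{2q}e^{-\sqrt L})\},$$
where $c_\varepsilon$ tends to a positive limit. For small $\varepsilon$ this is at most $-2$, and (2) gives
$$
D_\varepsilon\ge e^{-2qb(L+\sqrt L)}. \tag{10}
$$
This proves the theorem. ∎

### C.2 Proof of Theorem 3.2

Write $K(d)=1+\sum_{j\ge1}a_je^{-jd}$, where $a_j=(1-b)(2-b)\cdots(j-b)/j!>0$. Set
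$$\Lambda=2\int_0^\infty\{K(t)-1\}\,dt=2\sum_{j\ge1}\frac{a_j}j=2\int_0^1\frac{x^{b-1}-1}{1-x}\,dx=2\{\psi(1)-\psi(b)\}.$$

*Lower bound on $D_\varepsilon$.* Use the notation of Appendix C.1 with $q=1$. Since $\int g=0$, Young's inequality gives
$$J(0)=\iint g(u)g(v)\{K(|u-v|)-1\}\,du\,dv\le\Lambda\int g^2=\frac{\Lambda L}2.$$
By (9), $I\le\frac L2(\Lambda-e^{-\varepsilon L}A^2/\pi^2)$. For every $A>\pi\sqrt\Lambda$ this tends to $-\infty$, so the derivation of (10) applies. Therefore
$$\limsup_{\varepsilon\downarrow0}\sqrt\varepsilon\log(1/D_\varepsilon)\le2\pi b\sqrt\Lambda.$$

*Upper bound on $D_\varepsilon$.* Fix $0<A<\pi\sqrt\Lambda$, and put $L=A/\sqrt\varepsilon$ and $\kappa=\varepsilon/2$. For $k=2$, (4) reads
$$p(\boldsymbol u)=\frac{\exp(-e^{u_{(2)}})\,e^{(b-\kappa)(u_1+u_2)}}{2\Gamma(b-\varepsilon)\Gamma(b)}\,\Phi(u_1-u_2),\qquad
\Phi(d)=e^{\kappa|d|}+\sum_{j\ge1}a_je^{-(j-\kappa)|d|}.$$

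Choose $j_0$ such that $\Lambda_0=2\sum_{j\le j_0}a_j/j$ satisfies $A<\pi\sqrt{\Lambda_0}$. For $j\le j_0$, put
$$\rho_j=\frac{j\Lambda_0}2,\qquad\omega_j=\frac{a_j}{\rho_j}.$$
Then $\sum_{j\le j_0}\omega_j=1$ and $2\rho_j/j=\Lambda_0$. Lemma A.4, applied to $(j,\rho_j,A)$, provides processes $W^{(j)}$. On $[0,\infty)^2$ define
$$\widetilde\Phi(s,t)=\sum_{j\le j_0}\omega_j\,\mathbb EW^{(j)}_sW^{(j)}_t+\sum_{j>j_0}a_je^{-(j-\kappa)|s-t|}.$$
This kernel is CP, because $e^{-\lambda|s-t|}=e^{\lambda\min(s,t)}e^{-\lambda\max(s,t)}$ is CP for $\lambda>0$. By Lemma A.4 and the Cauchy–Schwarz inequality, for $s\ne t$,
$$|\widetilde\Phi(s,t)-\Phi(s-t)|\le Ce^{\kappa(s+t)}\,\mathbb I\{s>L,\ t>L\},$$
where $C$ may depend on $A$ but not on $\varepsilon$.

Put $u_0=2\log L$. Let $F$ be obtained from $p$ by restricting to $u_{(2)}\le u_0$ and replacing $\Phi(u_1-u_2)$ by $\widetilde\Phi(u_0-u_1,u_0-u_2)$. Then $F$ is CP, and (3) gives
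$$
D_\varepsilon\le P(Z_2>L^2)+C\Big(\int_L^\infty e^{(b-\kappa)(u_0-t)+\kappa t}\,dt\Big)^2\le Ce^{-L^2/2}+CL^4e^{-2(b-\varepsilon)L}.
$$
Hence $\liminf_{\varepsilon\downarrow0}\sqrt\varepsilon\log(1/D_\varepsilon)\ge2bA$. Letting $A\uparrow\pi\sqrt\Lambda$ completes the proof. ∎

### C.3 Proof of Theorem 3.3

Lemma A.5 applies to the pairs $(i,i+2)$ with $2\le i\le k-2$. Because $k\ge6$, it also applies to the pair $(2,5)$. These pairs form a connected graph on $\{2,\dots,k\}$, so the shapes in one of them differ by at least $\delta/k$. For small $\delta$ this gives
$$
D(\boldsymbol\alpha)\ge\delta^{C}. \tag{11}
$$

The derivative of a gamma density with respect to its shape $\alpha$ has $L^1$ norm at most $\sqrt{\psi'(\alpha)}$. Hence $D$ is locally Lipschitz, and
$$|D(\boldsymbol\alpha)-D(\alpha_1,b,\dots,b)|\le C\delta.$$

Write $E=\varepsilon^{-1/(q+1)}$. Theorems 2.1 and 3.1 now give
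$$e^{-CE}-C\delta\le D(\boldsymbol\alpha)\le e^{-cE}+C\delta.$$
The right inequality shows that $\log(1/D)\ge c\min\{E,\log(1/\delta)\}$. The left inequality and (11) give $e^{-CE}\le D+CD^{1/C}$, so $\log(1/D)\le C'E$. Finally, (11) itself gives $\log(1/D)\le C\log(1/\delta)$. ∎
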